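# A Short Proof for Opportunistic Conservation Planning with Isolated Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a planner who assembles a nature reserve over several rounds, without knowing what land or funding later rounds will bring. Golovin, Krause, Gardner, Converse, and Morey showed that if patches of land do not influence one another, then securing a fraction $\beta$ of the best immediate gain in each round yields a fraction $\beta/(1+\beta)$ of the clairvoyant optimum. We give a short, self-contained proof of this theorem under the same assumptions. We evaluate all reserves on a single run of the population model, and the guarantee follows by averaging one inclusion between sets of species. The proof needs no product formula for extinction probabilities, no theory of submodular functions, and no matroids.

## 1 Introduction

Land for conservation comes on the market a little at a time, and so does the money to protect it. A natural response is to spend each year's budget on whatever helps most right now. Golovin et al. [2011, Theorem 2] proved that, in the absence of colonization between patches, this *opportunistic* policy attains half the value of any feasible policy, even one that knows the future. If each round is solved only to within a factor $\beta$, the ratio is $\beta/(1+\beta)$.

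Their argument has two stages. The first derives a product formula for the probability of extinction and deduces that the objective is monotone and submodular. The second encodes the rounds as a partition matroid and invokes the analysis of the locally greedy algorithm by Goundan and Schulz [2007].

In this paper, we go directly from the population model to the guarantee. Protect every patch, run the model once, and record which species survive where. Now compare the planner with any rival. *A species that the rival saves and the planner loses would have been gained by the planner, in some round, by copying the rival's purchase.* In every round, the planner's expected gain is at least $\beta$ times the expected gain from copying. So the expected loss is at most $1/\beta$ times the planner's total value, which is the theorem.

Both ingredients have precedents. Fixing the randomness in advance follows Kempe, Kleinberg, and Tardos [2003], and the charging of lost species follows the analysis of maximum coverage by Chekuri and Kumar [2004]. Our contribution is to show that together they replace both stages of the argument. In §5 we compare the result with the shortest earlier route known to us.

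## 2 Problem Statement

We use the model of Golovin et al. [2011]. There are finite sets $\mathcal I$ of species and $\mathcal U$ of parcels. A *patch* is a set of parcels, $\mathcal P$ is the collection of candidate patches, and a *reserve* is a subcollection $\mathcal R\subseteq\mathcal P$.

### 2.1 Species Dynamics

Let $Z^{(i)}_{p,s}\in\{0,1\}$ indicate whether species $i$ occupies parcel $p$ in year $s$. Write $\mathbf Z_{V,s}$ for the state of a set $V$ of parcels, and $\mathbf Z_s$ for the state of all parcels. The initial state $\mathbf Z_1$ and the environmental conditions $\tilde\eta=(\eta_1,\eta_2,\dots)$ have an arbitrary joint law that does not depend on the reserve. Given these, the states form a Markov chain with transitions

$$\mathbb P[\mathbf Z_{s+1}\mid \mathbf Z_s,\mathcal R,\eta_s]=\prod_{i,p}\mathbb P[Z^{(i)}_{p,s+1}\mid \mathbf Z_s,\mathcal R,\eta_s].\tag{1}$$

We assume that patches are *isolated*: for every $P\in\mathcal P$,

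$$\mathbb P[\mathbf Z_{P,s+1}\mid \mathbf Z_s,\mathcal R,\eta_s]=\mathbb P[\mathbf Z_{P,s+1}\mid \mathbf Z_{P,s},[P\in\mathcal R],\eta_s].\tag{2}$$

That is, a patch responds only to its own state, its own protection, and the environment. This is Condition (4) of Golovin et al.

### 2.2 The Value of a Reserve

Fix a horizon $H$ and species weights $w_i\ge0$, and write $w(I)=\sum_{i\in I}w_i$. The value of a reserve is

$$f(\mathcal R)=\sum_{i\in\mathcal I} w_i\,\mathbb P\big[\exists P\in\mathcal R,\ p\in P:\ Z^{(i)}_{p,H}=1\big],\tag{3}$$

where the dynamics are run with $\mathcal R$ protected. In particular, $f(\emptyset)=0$. Each patch has a cost $c(P)\ge0$, and costs add over patches.

### 2.3 The Dynamic Problem

In round $t=1,\dots,T$, the planner learns a set $\mathcal P_t\subseteq\mathcal P$ of available patches and a budget $b_t\ge0$. A purchase $\mathcal S$ is *feasible in round $t$* if $\mathcal S\subseteq\mathcal P_t$ and $c(\mathcal S)\le b_t$. A feasible policy adds one such purchase per round, producing reserves

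$$\emptyset=\mathcal R_0\subseteq\mathcal R_1\subseteq\dots\subseteq\mathcal R_T .$$

The policy is *$\alpha$-competitive* if, for all sequences of available sets and budgets,

$$f(\mathcal R_T)\ge\alpha\, f(\mathcal S_1\cup\dots\cup\mathcal S_T)$$

whenever each $\mathcal S_t$ is feasible in round $t$. The final reserve of every feasible rival policy, clairvoyant or not, is such a union.

## 3 Analysis of the Algorithm

### 3.1 Problem Structure

Run the dynamics once with *all* patches protected. Let $L(\mathcal R)$ be the random set of species that, in this run, occupy some parcel of a patch of $\mathcal R$ in year $H$. By definition, $L(\mathcal R\cup\mathcal S)=L(\mathcal R)\cup L(\mathcal S)$.

**Proposition 1.** *Under (1) and (2), every reserve satisfies $f(\mathcal R)=\mathbb E\,w(L(\mathcal R))$.*

*Proof.* Let $V$ be the set of parcels covered by $\mathcal R$, and condition on $\mathbf Z_1$ and $\tilde\eta$. The law of the next state of $V$ is the product of the factors in (1) with $p\in V$. Each such factor is a marginal of (2) for some $P\in\mathcal R$. Hence it depends on the current state only through $\mathbf Z_{V,s}$, and it is unchanged when the protected set grows from $\mathcal R$ to $\mathcal P$. So $(\mathbf Z_{V,s})_s$ is the same Markov chain in both cases, and (3) depends only on this chain. $\square$

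Consequently, the gain from a purchase is the expected weight of the species it adds:

$$f(\mathcal R\cup\mathcal S)-f(\mathcal R)=\mathbb E\,w\big(L(\mathcal S)\setminus L(\mathcal R)\big).\tag{4}$$

### 3.2 Opportunistic Selection

Let $f_t(\mathcal S)=f(\mathcal R_{t-1}\cup\mathcal S)-f(\mathcal R_{t-1})$. For $0<\beta\le1$, call a feasible policy *$\beta$-opportunistic* if, in every round $t$,

$$f(\mathcal R_t)-f(\mathcal R_{t-1})\ge\beta f_t(\mathcal S)\quad\text{for all $\mathcal S$ feasible in round $t$.}\tag{5}$$

The exact opportunistic policy is the case $\beta=1$, with ties broken arbitrarily.

**Theorem 2** (Golovin et al. 2011). *Under (1) and (2), every $\beta$-opportunistic policy is $\beta/(1+\beta)$-competitive. In particular, the exact opportunistic policy is $1/2$-competitive.*

*Proof.* Let $\mathcal O=\mathcal S_1\cup\dots\cup\mathcal S_T$, with $\mathcal S_t$ feasible in round $t$. A species in $L(\mathcal O)$ lies in some $L(\mathcal S_t)$. If it is missing from $L(\mathcal R_T)$, it is also missing from the subset $L(\mathcal R_{t-1})$. Thus

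$$L(\mathcal O)\ \subseteq\ L(\mathcal R_T)\ \cup\ \bigcup_{t=1}^T\big(L(\mathcal S_t)\setminus L(\mathcal R_{t-1})\big).$$

Taking expected weights, Proposition 1 and (4) give

$$f(\mathcal O)\le f(\mathcal R_T)+\sum_{t=1}^T f_t(\mathcal S_t).\tag{6}$$

By (5), the sum is at most $\frac1\beta\sum_t\big(f(\mathcal R_t)-f(\mathcal R_{t-1})\big)=\frac1\beta f(\mathcal R_T)$. Hence $f(\mathcal O)\le(1+1/\beta)f(\mathcal R_T)$. $\square$

## 4 Consequences and Extensions

The proof of Theorem 2 is now complete. This section recovers the statements that accompany it in the original paper.

### 4.1 Efficient Implementation

A set function $g$ is *monotone submodular* if the gain $g(\mathcal S\cup\{P\})-g(\mathcal S)$ of each element $P$ is nonnegative and does not increase as $\mathcal S$ grows. Sviridenko [2004] proved the following for such $g$ with $g(\emptyset)=0$. Given nonnegative integer costs and a budget, polynomially many evaluations of $g$ suffice to find a set within budget whose value is at least $1-1/e$ times the best value within budget.

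By (4), the gain of $P$ for the function $f_t$ is $\mathbb E\,w\big(L(\{P\})\setminus L(\mathcal R_{t-1}\cup\mathcal S)\big)$, so $f_t$ qualifies. With rational costs and exact evaluations of $f$, we may therefore take $\beta=1-1/e$. Theorem 2 then gives the ratio $\frac{e-1}{2e-1}>0.387$.

### 4.2 Other Objectives

The guarantee also holds if (3) is replaced by any nonnegative monotone submodular $f$. We include the classical derivation of (6) for this case, and claim no simplification of it.

Write $f(\mathcal X\mid\mathcal Y)=f(\mathcal X\cup\mathcal Y)-f(\mathcal Y)$. Adding the elements of $\mathcal X$ one at a time shows that this is nonnegative and does not increase as $\mathcal Y$ grows. Hence

$$f(\mathcal O)-f(\mathcal R_T)\le f(\mathcal O\mid\mathcal R_T)=\sum_t f(\mathcal S_t\mid\mathcal R_T\cup\mathcal S_1\cup\dots\cup\mathcal S_{t-1})\le\sum_t f_t(\mathcal S_t).$$

By (5), the last sum is at most $(f(\mathcal R_T)-f(\emptyset))/\beta\le f(\mathcal R_T)/\beta$.

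### 4.3 Purchases That May Fail

Golovin et al. remark, without giving details, that their analysis extends to random failures by way of adaptive submodularity. When failures are independent across rounds, inequality (6) already suffices.

Fix the available sets and budgets, and let $\mathcal G_1,\dots,\mathcal G_T$ be independent random subsets of $\mathcal P$. A policy that attempts a feasible purchase $\mathcal S$ in round $t$ obtains only $\mathcal S\cap\mathcal G_t$. Its attempt may depend on $\mathcal G_1,\dots,\mathcal G_{t-1}$, but not on the later outcomes. Let $F_t(\mathcal S)$ be the mean of $f_t(\mathcal S\cap\mathcal G_t)$ over $\mathcal G_t$, with $\mathcal R_{t-1}$ held fixed.

**Corollary 3.** *Assume (1), (2), and the failure model above. Suppose the planner always attempts a feasible $\mathcal A_t$ with $F_t(\mathcal A_t)\ge\beta F_t(\mathcal S)$ for all $\mathcal S$ feasible in round $t$. Then the final reserve $\mathcal O$ of any rival policy in this model, even one that knows all available sets and budgets in advance, satisfies $\mathbb E f(\mathcal R_T)\ge\frac{\beta}{1+\beta}\,\mathbb E f(\mathcal O)$.*

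*Proof.* Let $\mathcal S_t$ be the rival's attempts. The derivation of (6) did not use (5), so (6) holds for every outcome with $\mathcal S_t\cap\mathcal G_t$ in place of $\mathcal S_t$. Since $\mathcal G_t$ is independent of $(\mathcal R_{t-1},\mathcal S_t,\mathcal A_t)$,

$$\beta\,\mathbb E f_t(\mathcal S_t\cap\mathcal G_t)=\beta\,\mathbb E F_t(\mathcal S_t)\le\mathbb E F_t(\mathcal A_t)=\mathbb E\big[f(\mathcal R_t)-f(\mathcal R_{t-1})\big].$$

Sum over $t$ and substitute into the expectation of (6). $\square$

## 5 Related Work

**Conservation planning.** The model, the policy and Theorem 2 are due to Golovin et al. [2011]. Krause, Golovin, and Converse [2014] review the application from the viewpoint of adaptive submodularity. Proposition 1 adapts the device of Kempe, Kleinberg, and Tardos [2003], who draw all the randomness of a cascade first and then measure what a given set covers. Sheldon et al. [2010] use cascades drawn in advance for reserve design, and Golovin et al. themselves use sampled runs to evaluate $f$ in their experiments.

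**Submodular optimization.** The factor $1/2$ for the locally greedy algorithm goes back to Fisher, Nemhauser, and Wolsey [1978]. Lehmann, Lehmann, and Nisan [2006] prove it for combinatorial auctions, and Goundan and Schulz [2007] allow approximate steps. Chan and Farias [2009] obtain the same ratios for myopic policies in stochastic depletion problems, a setting close to §4.3, by studying the optimal value function. Closest to our proof is the work of Chekuri and Kumar [2004] on maximum coverage with group budgets. The inclusion in Theorem 2 is their charging argument, applied to species within one run.

**Comparison of proofs.** The matroid reduction in the original paper is easy to avoid. The shortest complete earlier route we know keeps the submodularity proof of Golovin et al. and follows it with the classical argument of §4.2. That route reaches (6) in six steps:

1. Show that patches evolve independently, given the environment and the initial state.
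2. Express the conditional probability of persistence as $1-\prod_{P\in\mathcal R}q_P$.
3. Verify that this expression is monotone submodular.
4. Transfer the property to $f$ by averaging.
5. Extend diminishing returns from single patches to sets of patches.
6. Telescope along the hybrid reserves $\mathcal R_T\cup\mathcal S_1\cup\dots\cup\mathcal S_t$.

Here Proposition 1 takes the place of step 1, and one set inclusion takes the place of steps 2–6. The final summation of (5) is common to both routes. Because we never factorize over patches, we also have no need for the patches to be disjoint, provided that (2) holds.

## 6 Conclusion

We proved the $\beta/(1+\beta)$ guarantee for opportunistic reserve design with isolated patches directly from the population model. Isolation is used once, to evaluate every reserve on the same run. After that, each species lost to the rival is charged to a purchase that the planner could have copied. The simplification rests on the objective being an expected weighted count of species; for abstract submodular objectives, the classical argument remains the shortest we know.
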